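# A direct proof of Studniarski's characterization of weak sharp local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studniarski characterized weak sharp local minimizers of order $m$ for a set-constrained problem in $\mathbb{R}^n$ by the positivity of a lower directional derivative. His theorem assumes certain relations between tangent and normal cones, the equality of two lower derivatives, and the finiteness and continuity of one of them on a cone. We give a short proof which uses only the definitions and compactness in $\mathbb{R}^n$. It also removes the finiteness assumption and weakens the continuity assumption. His versions for strict local minimizers and for regular locally Lipschitzian inequality constraints are recovered under their original hypotheses.

**Keywords:** weak sharp minimizer; strict local minimizer; contingent cone; interior Ursescu tangent cone; normal cone; lower directional derivative.

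**2020 AMS Subject Classification:** 49J52; 90C30.

## 1. Introduction

Weak sharp minima, studied by Burke and Ferris [2], are minima near which the objective function grows at least in proportion to the distance from the solution set. For growth of order $m$, Ward [9] found necessary conditions, and Studniarski and Ward [8] gave characterizations and sufficient conditions. Studniarski [7, Theorem 3.5] extended one of these characterizations to problems with a constraint $x\in C$. That theorem and its companion [7, Theorem 3.4] are the subject of this note.

The only earlier proof known to us is the one in [7]. Its necessity part starts from Ward's inequality [9, Theorem 4.1], applied to the sum of the objective function and the indicator function of $C$. The indicator function is then eliminated by a sum rule [9, Corollary 2.1], whose hypothesis must be checked, and by a formula for another generalized derivative. The sufficiency part passes through an auxiliary sequential characterization.

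Our proof needs none of these results. For necessity, we observe that a direction which is not tangent to the solution set has a whole neighborhood of directions leaving that set at a common linear rate. The growth condition gives one positive lower bound for the derivative in all interior directions of this neighborhood, and the bound survives passage to the limit. For sufficiency, we use the nearest-point argument of [8, Theorem 2.2] and [7, Theorems 3.1 and 3.2], which we only condense. The two theorems of [7] then correspond to two choices of a set of test directions.

Linear growth of the distance in a non-tangent direction is a standard fact, and inserting a distance estimate into a growth condition is also a known idea. Ma, Ouyang, Ye and Zhang [6, Theorem 3.3] do this for $m=2$ and twice continuously differentiable data. They use an estimate of Bonnans and Shapiro [1, Lemma 3.147] involving the distance to the contingent cone. Related first-order results are given by Han [4]. The characterization considered here turns out not to require any estimate involving the distance to that cone.

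We use the following notation. The norm is Euclidean, and $B(x,\varepsilon)$ is the closed ball with center $x$ and radius $\varepsilon$. The symbols $\operatorname{cl}$, $\operatorname{bd}$ and $\operatorname{co}$ stand for closure, boundary and convex hull. For a nonempty closed set $S\subset\mathbb{R}^n$, we put
$$d_S(x):=\min_{s\in S}\|x-s\|,\qquad P(S,x):=\{s\in S \mid \|x-s\|=d_S(x)\}.$$

## 2. Tangent and normal cones

This section contains only definitions and their immediate consequences. Let $x_0\in A\subset\mathbb{R}^n$. The *contingent cone* and the *interior Ursescu tangent cone* are, respectively,
$$K(A,x_0):=\{y \mid \forall \delta>0,\ \exists t\in(0,\delta),\ \exists v\in B(y,\delta),\ x_0+tv\in A\},$$
$$Ik(A,x_0):=\{y \mid \exists \delta>0,\ \forall t\in(0,\delta),\ \forall v\in B(y,\delta),\ x_0+tv\in A\}.$$
The first cone is closed and contains the second.

Let $S\subset C$ be closed sets with $x_0\in S$. The *normal cone to $S$ relative to $C$*, written $N_C(S,x_0)$, consists of all limits
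$$y=\lim_{j\to\infty}\frac{x_j-s_j}{t_j},\qquad\text{where } x_j\in C,\quad x_j\to x_0,\quad s_j\in P(S,x_j),\quad t_j>0.$$
The choice $C=\mathbb{R}^n$ gives the *Mordukhovich normal cone* $N(S,x_0)$. In particular, $N_C(S,x_0)\subset N(S,x_0)$.

## 3. Problems with a closed constraint set

Let $f:\mathbb{R}^n\to\mathbb{R}$, and let $C\subset\mathbb{R}^n$ be closed. We study the problem
$$\min\{f(x)\mid x\in C\}. \tag{1}$$
From now on, $S$ is a closed subset of $C$ on which $f$ is constant, $x_0\in\operatorname{bd}S$, and $m\ge1$ is an integer. The point $x_0$ is a *weak sharp local minimizer of order $m$* for (1) if, for some $\varepsilon,\beta>0$,
$$f(x)-f(x_0)\ge\beta\, d_S(x)^m,\qquad\forall x\in C\cap B(x_0,\varepsilon). \tag{2}$$
When $S=\{x_0\}$, it is called a *strict local minimizer of order $m$*.

Put $S(x_0):=\{x_0\}\cup\bigcup_{x\in C\setminus S}P(S,x)$, which is a subset of $S$. We use two lower derivatives with values in $[-\infty,+\infty]$:
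$$D(y):=\liminf_{(t,v)\to(0^+,y)}\frac{f(x_0+tv)-f(x_0)}{t^m},\qquad
\widehat D(y):=\liminf_{\substack{\operatorname{bd}S(x_0)\ni s\to x_0\\ (t,v)\to(0^+,y)}}\frac{f(s+tv)-f(s)}{t^m}.$$
The values $s=x_0$ and $v=y$ are allowed in these limits. In [7], the two derivatives are denoted by $d^mf^K(x_0;y)$ and $d^mf^K_{S(x_0)}(x_0;y)$. As there, $f^K(x_0;y)$ denotes the first of them with $t$ in place of $t^m$.

The whole argument is contained in the proof of the next theorem.

**Theorem 3.1.** *Let $T\subset\mathbb{R}^n$, and assume that:*

(i) $N_C(S,x_0)\setminus\{0\}\subset T\subset(\operatorname{cl}Ik(C,x_0))\setminus K(S,x_0)$;

(ii) *$D=\widehat D$ on $N_C(S,x_0)\setminus\{0\}$;*

(iii) *every $y\in T$ is the limit of a sequence $\{z_j\}\subset Ik(C,x_0)$ with $D(z_j)\to D(y)$ in $[-\infty,+\infty]$.*

*Then conditions* (a) *and* (b) *below are equivalent. If $m>1$, they are also equivalent to* (c).

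(a) *$x_0$ is a weak sharp local minimizer of order $m$ for* (1).

(b) *$D(y)>0$ for all $y\in T$.*

(c) *$D(y)>0$ for all $y\in T$ with $f^K(x_0;y)\le0$.*

*Proof.* (a) $\Rightarrow$ (b): Assume (2), and let $y\in T$. Since $y\notin K(S,x_0)$, there is $r>0$ such that the ball $B(x_0+ty,2rt)$ misses $S$ for all $t\in(0,r)$. By the triangle inequality,
$$d_S(x_0+tv)\ge rt\qquad\text{whenever } 0<t<r,\ \|v-y\|<r. \tag{3}$$
Let $z\in Ik(C,x_0)$ with $\|z-y\|<r$. For all $(t,v)$ close enough to $(0^+,z)$, the point $x_0+tv$ lies in $C\cap B(x_0,\varepsilon)$ and satisfies (3). Hence (2) gives $D(z)\ge\beta r^m$. This bound does not depend on $z$, so (iii) yields $D(y)\ge\beta r^m>0$.

(b) $\Rightarrow$ (a): If (a) fails, there are points $x_j\in C$ with $x_j\to x_0$ and
$$f(x_j)-f(x_0)<t_j^m/j,\qquad\text{where } t_j:=d_S(x_j).$$
Since $f$ is constant on $S$, we have $x_j\notin S$, and so $t_j\to0^+$. Choose $s_j\in P(S,x_j)$. Then $s_j\to x_0$. Also $s_j\in\operatorname{bd}S(x_0)$, because $s_j\in S(x_0)$ and the segment $(s_j,x_j]$ misses $S$. Along a subsequence, the unit vectors $v_j:=(x_j-s_j)/t_j$ converge to some $y\in N_C(S,x_0)\setminus\{0\}\subset T$. Using (ii) and $f(s_j)=f(x_0)$, we obtain along this subsequence
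$$D(y)=\widehat D(y)\le\liminf_{j\to\infty}\frac{f(s_j+t_jv_j)-f(s_j)}{t_j^m}\le0.$$
Thus (b) fails.

(b) $\Leftrightarrow$ (c) for $m>1$: If $D(y)\le0$, then $f(x_0+t_jv_j)-f(x_0)\le t_j^m$ for some sequence $(t_j,v_j)\to(0^+,y)$. Division by $t_j$ gives $f^K(x_0;y)\le0$. So (b) and (c) are violated by exactly the same directions. $\square$

Studniarski's characterization [7, Theorem 3.5], which we state with its original hypotheses, is a special case.

**Theorem 3.2.** *Assume that:*

(i) $K(S,x_0)\cap N(S,x_0)=\{0\}$;

(ii) $N_C(S,x_0)\subset\operatorname{cl}Ik(C,x_0)$;

(iii) *$D=\widehat D$ on $N_C(S,x_0)$;*

(iv) *$D$, restricted to $\operatorname{cl}Ik(C,x_0)$, is finite and continuous.*

*Then $x_0$ is a weak sharp local minimizer of order $m$ for* (1) *if and only if*
$$D(y)>0,\qquad\forall y\in\bigl(N(S,x_0)\cap\operatorname{cl}Ik(C,x_0)\bigr)\setminus\{0\}. \tag{4}$$
*For $m>1$, the equivalence remains true if* (4) *is required only when $f^K(x_0;y)\le0$.*

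*Proof.* Apply Theorem 3.1 to the set $T$ of directions in (4). This set contains $N_C(S,x_0)\setminus\{0\}$ by (ii), and it misses $K(S,x_0)$ by (i). The other two assumptions of Theorem 3.1 follow from (iii) and (iv). $\square$

**Remark 3.1.** In [7, Theorem 3.4], assumptions (iii) and (iv) are kept, while (i) and (ii) are replaced by
$$N_C(S,x_0)\setminus\{0\}\subset(\operatorname{cl}Ik(C,x_0))\setminus K(S,x_0).$$
Positivity is tested on the set on the right. Taking this set as $T$ in Theorem 3.1 proves that result as well.

The following example shows that assumption (iii) of Theorem 3.1 is strictly weaker than assumption (iv) of Theorem 3.2, and that it cannot be deleted.

**Example 3.1.** Let $n=3$, $m=2$ and $x_0=0$. Let $S$ be the $x_3$-axis, and put $T:=N_C(S,0)\setminus\{0\}$. In both cases below, $C$ is a half-space whose boundary contains $S$, and $f$ does not depend on $x_3$. Hence $Ik(C,0)$ is the interior of $C$, and
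$$K(S,0)=S,\qquad N_C(S,0)=\{y\in C\mid y_3=0\},\qquad \widehat D=D.$$
So assumptions (i) and (ii) of Theorem 3.1 hold.

First take $C=\{x\mid x_1+x_2\ge0\}$ and $f(x)=x_1^2+|x_2|$. Then $D(y)=y_1^2$ if $y_2=0$, and $D(y)=+\infty$ otherwise. Thus $D$ is neither finite nor continuous on $\operatorname{cl}Ik(C,0)$. Nevertheless, assumption (iii) of Theorem 3.1 holds. For $y\in Ik(C,0)$ we use a constant sequence. Every other $y\in T$ has $y_2\ne0$, so that $D=+\infty$ near $y$. Since $D>0$ on $T$, the theorem shows that $0$ is a weak sharp local minimizer of order 2.

Now take $C=\{x\mid x_2\ge0\}$ and $f(x)=x_1^2+x_2$. Then (2) holds with $\varepsilon=\beta=1$. However, for $y=(1,0,0)\in T$, the choice $v=(1,-\sqrt t,0)$ gives $D(y)=-\infty$. So (a) does not imply (b) without assumption (iii).

For strict minimizers we recover [7, Corollary 3.1].

**Corollary 3.1.** *Let $x_0\in C$. Assume that $K(C,x_0)\subset\operatorname{cl}Ik(C,x_0)$ and that $D$, restricted to $\operatorname{cl}Ik(C,x_0)$, is finite and continuous. Then $x_0$ is a strict local minimizer of order $m$ for* (1) *if and only if $D(y)>0$ for all $y\in K(C,x_0)\setminus\{0\}$. For $m>1$, only those $y$ with $f^K(x_0;y)\le0$ need to be tested.*

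*Proof.* For $S=\{x_0\}$ we have $K(S,x_0)=\{0\}$ and $\widehat D=D$. If $x_j\in C$, $x_j\to x_0$, $t_j>0$ and $(x_j-x_0)/t_j\to y\ne0$, then $t_j\to0^+$, and hence $y\in K(C,x_0)$. Thus $N_C(S,x_0)\setminus\{0\}\subset K(C,x_0)$, and Theorem 3.1 applies with $T=K(C,x_0)\setminus\{0\}$. $\square$

## 4. Problems with inequality constraints

In this section,
$$C=\{x\in\mathbb{R}^n\mid g_i(x)\le0,\ i=1,\dots,l\},$$
where each $g_i:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitzian and *regular* at $x_0\in C$. Regularity means that the one-sided derivative $g_i'(x_0;y)$ exists for every $y$ and equals Clarke's derivative $g_i^\circ(x_0;y)$.

We need one standard fact [3, Proposition 2.1.2]: the generalized gradient $\partial g_i(x_0)$ is nonempty, convex and compact, and
$$g_i^\circ(x_0;y)=\max\{\langle\xi,y\rangle\mid\xi\in\partial g_i(x_0)\}. \tag{5}$$
Let $I:=\{i\mid g_i(x_0)=0\}$, and put
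$$G:=\operatorname{co}\bigcup_{i\in I}\partial g_i(x_0),\qquad C(x_0):=\{y\mid g_i'(x_0;y)\le0,\ \forall i\in I\}.$$

In [7, Lemma 4.1], the equalities below are deduced from a formula for the generalized gradient of a maximum, a theorem on hypertangents, and two further results on tangent cones. The classical perturbation argument associated with the Mangasarian–Fromovitz condition [5] gives them directly.

**Lemma 4.1.** *If $0\notin G$, then $\operatorname{cl}Ik(C,x_0)=K(C,x_0)=C(x_0)$.*

*Proof.* The constraints with $i\notin I$ hold near $x_0$. So if $I=\emptyset$, all three cones equal $\mathbb{R}^n$. Otherwise, regularity and (5) give
$$p(y):=\max_{i\in I}g_i'(x_0;y)=\max_{\xi\in G}\langle\xi,y\rangle.$$
For $i\in I$, the Lipschitz property implies that $g_i(x_0+tv)/t\to g_i'(x_0;y)$ as $(t,v)\to(0^+,y)$. Consequently,
$$\{p<0\}\subset Ik(C,x_0)\subset K(C,x_0)\subset\{p\le0\}=C(x_0). \tag{6}$$
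Let $\xi_0\neq0$ be the point of least norm in the compact convex set $G$. Then $\langle\xi,\xi_0\rangle\ge\|\xi_0\|^2$ for all $\xi\in G$, so $p(y-\lambda\xi_0)\le p(y)-\lambda\|\xi_0\|^2$ for all $\lambda>0$. Hence $\operatorname{cl}\{p<0\}=\{p\le0\}$, and it remains to take closures in (6). $\square$

Substituting these equalities into Theorem 3.2 and Corollary 3.1 gives the last two results of [7], namely its Theorem 4.1 and Corollary 4.1.

**Theorem 4.1.** *In the setting of this section, assume that:*

(i) $0\notin G$;

(ii) *$K(S,x_0)\cap N(S,x_0)=\{0\}$ and $N_C(S,x_0)\subset C(x_0)$;*

(iii) *$D=\widehat D$ on $N_C(S,x_0)$;*

(iv) *$D$, restricted to $C(x_0)$, is finite and continuous.*

*Then $x_0$ is a weak sharp local minimizer of order $m$ for* (1) *if and only if $D(y)>0$ for all $y\in(N(S,x_0)\cap C(x_0))\setminus\{0\}$. For $m>1$, only those $y$ with $f^K(x_0;y)\le0$ need to be tested.*

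**Corollary 4.1.** *In the setting of this section, assume that $0\notin G$ and that $D$, restricted to $C(x_0)$, is finite and continuous. Then $x_0$ is a strict local minimizer of order $m$ for* (1) *if and only if $D(y)>0$ for all $y\in C(x_0)\setminus\{0\}$. For $m>1$, only those $y$ with $f^K(x_0;y)\le0$ need to be tested.*

## References

[1] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[2] J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340–1359.

[3] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[4] Y. Han, Global and local error bounds: characterizations via directional derivatives and tangent cones, arXiv:2607.29004 (2026).

[5] O.L. Mangasarian and S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, J. Math. Anal. Appl. 17 (1967), 37–47.

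[6] X. Ma, W. Ouyang, J.J. Ye and B. Zhang, On second-order weak sharp minima of general nonconvex set-constrained optimization problems, arXiv:2507.12682 (2025).

[7] M. Studniarski, New characterizations of weak sharp and strict local minimizers in nonlinear programming, Commun. Optim. Theory 1 (2012), 19–34.

[8] M. Studniarski and D.E. Ward, Weak sharp minima: characterizations and sufficient conditions, SIAM J. Control Optim. 38 (1999), 219–236.

[9] D.E. Ward, Characterizations of strict local minima and necessary conditions for weak sharp minima, J. Optim. Theory Appl. 80 (1994), 551–571.
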